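# Sharp Poisson Bounds for Interfering Sources in Shared Preemptive Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Age of information (AoI) models for a shared bufferless preemptive server often treat the interfering traffic as Poisson, even when it has already passed through transmission servers. We ask how much the Poisson rate must be raised to turn this approximation into a guaranteed bound. We assume that the interference is the stationary output of a finite network of bufferless preemptive exponential servers with Poisson inputs. We find the smallest Poisson rate that gives a stochastic upper bound on the AoI for every independent tagged source and every nonincreasing service density at the shared server. If each interfering source has at most $k$ dedicated servers in series, this rate is at most the actual rate times the partial Wallis product $\prod_{j=1}^k 4j^2/(4j^2-1)$. For trees of servers, the factor is $\pi/2$. Both factors are best possible, and neither depends on the number of sources or their rates. For the two-hop system with Poisson sources and exponential servers, we show that the mean AoI is between $35/36$ and $4/3$ times its plain Poisson approximation, and that $4/3$ is sharp.

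## 1 Introduction

In edge computing, devices send their measurements over separate links to a common server, which processes them for a remote monitor. When only recent measurements matter, it is natural to let a new packet preempt an older one, both on the links and at the server. The freshness of each device's information then depends on the traffic that all the other links deliver.

Freshness is measured by the age of information (AoI), the time elapsed since the newest delivered packet was generated. For Markovian systems, it can be computed with stochastic hybrid systems [2, 3] or absorbing Markov chains (AMC) [4]. With $N$ heterogeneous links, however, the state space is exponential in $N$, and a common remedy is to replace the interference by a Poisson process of the same rate.

In this work, we ask which Poisson rate makes this replacement safe, in the sense that it never underestimates an AoI violation probability. We also ask how far that rate can be from the actual one.

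Several works use or examine Poisson models of superposed traffic. Reference [5] uses one to formulate a mean-field offloading game. Reference [6] derives stochastic AoI bounds for a first-come first-served queue whose background traffic is assumed to be Poisson. For mean queue lengths, [7] shows by simulation that the error of the Poisson approximation grows sharply with the load.

The closest work is that of Akar, Bastopcu, Ulukus and Başar [1], whose two-hop system we study. They describe each link's output by a Markov modulated Poisson process (MMPP) and reduce the superposition to two states. In their numerical examples, the Poisson approximation compares poorly with the MMPP model. No error bound is given for either approximation. As explained in Section 4, the MMPP is itself an approximation of the link output. Our results concern the actual output.

We show that the smallest safe rate is the reciprocal $\rho$ of the mean time from an arbitrary instant to the next interfering arrival. This holds for interference from any finite network of bufferless preemptive exponential servers with Poisson inputs, provided that the tagged source is independent of it and the shared server has a nonincreasing service density. With $r$ denoting the actual interference rate, we obtain the following.

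| Interference network | Supremum of $\rho/r$ |
|---|---|
| one dedicated server per source | $4/3$ |
| at most $k$ dedicated servers in series per source | $\frac43\cdot\frac{16}{15}\cdots\frac{4k^2}{4k^2-1}$ |
| trees | $\pi/2$ |
| arbitrary Markovian routing | between $\pi/2$ and $2$ |

In the first three cases, for the tagged source and shared server of [1], the same constants are the suprema of the ratio of the true mean AoI to its Poisson approximation. For the two-hop system, this ratio also exceeds $35/36$, and it tends to one as the largest share of any source in the interference tends to zero.

## 2 Void Functions of Preemptive Networks

A *preemptive network* consists of finitely many bufferless servers, fed by independent external Poisson processes. A packet at a server moves to another server, leaves through the network output, or is dropped, at fixed exponential rates. An arriving packet replaces any packet in service. We assume that packets can eventually leave the network from every server, so the occupancy process converges to a unique steady state.

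Let $\Phi$ be the stationary output process, with rate $r>0$. We define its *void function* and *effective rate* by

$$
V(x)=\mathbb P\big(\Phi(0,x]=0\big),\qquad \rho=\Big(\int_0^\infty V(x)\,dx\Big)^{-1}. \tag{1}
$$

The void function of any stationary simple point process of rate $r$ is convex and nonincreasing, with $V(0)=1$ and $V'(0+)=-r$ [8, Ch. 3]. In particular, $V(x)\ge 1-rx$. Void functions multiply under independent superposition.

If packet identities are ignored, preemption is coalescence of random walks. The next lemma adapts the negative correlation inequalities known for coalescing walks [9, 10]. Its proof uses the standard generator comparison, as in [11, Ch. VIII].

**Lemma 1.** *For a preemptive network and disjoint bounded intervals $I_1,\dots,I_m$,*

$$
\mathbb P\big(\Phi(I_j)\ge1\text{ for all }j\big)\le\prod_{j=1}^m\big(1-V(|I_j|)\big).
$$

*Proof.* Start the network empty at a time $t_0$ preceding all the intervals. Regard the servers as sites, and add initially empty sites $z_1,\dots,z_m$ that packets never leave. A packet reaching the output during $I_j$ is moved to $z_j$. All other packets leaving the network are deleted.

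Let $\eta_t$ be the set of occupied sites. Each arrival, move or deletion is a map $e$ applied to $\eta_t$ at a piecewise constant rate $c_e(t)$. Moves and deletions from an empty site have no effect.

For a set $B$ of sites, let $\chi_B(\eta)=\mathbf 1\{\eta\cap B\ne\emptyset\}$. Add a symbol $\top$, regarded as larger than every set, with $\chi_\top=1$. Then $\chi_B(e(\eta))=\chi_{B^e}(\eta)$, where $\top^e=\top$ and $B^e$ is as follows.

| Transition $e$ | $B^e$ |
|---|---|
| arrival at $u$ | $\top$ if $u\in B$, otherwise $B$ |
| deletion at $u$ | $B\setminus\{u\}$ |
| move from $u$ to $v$ | $B\cup\{u\}$ if $v\in B$, otherwise $B\setminus\{u\}$ |

Consider tuples $\mathbf B=(B_1,\dots,B_m)$ whose entries other than $\top$ are disjoint. Applying $e$ to every entry preserves this property. Moreover, at most one entry grows and at most one shrinks. Define

$$
p_t(\mathbf B)=\mathbb E\prod_j\chi_{B_j}(\eta_t),\qquad g_t(B)=\mathbb E\chi_B(\eta_t),\qquad G_t(\mathbf B)=\prod_jg_t(B_j),
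$$

and let $\mathcal L_th(\mathbf B)=\sum_ec_e(t)[h(\mathbf B^e)-h(\mathbf B)]$.

The forward equation gives $\dot p_t=\mathcal L_tp_t$, and the analogous equation for $g_t$. In $\dot G_t-\mathcal L_tG_t$, transitions changing at most one entry cancel. A transition changing entries $i$ and $j$ contributes

$$
-c_e(t)\,[g_t(B_i^e)-g_t(B_i)]\,[g_t(B_j^e)-g_t(B_j)]\prod_{l\ne i,j}g_t(B_l),
$$

which is nonnegative because the two differences have opposite signs.

Thus $\frac{d}{dt}(G_t-p_t)\ge\mathcal L_t(G_t-p_t)$, and $G_{t_0}=p_{t_0}$. Since $\mathcal L_t$ is a finite Markov generator, its transition matrices are nonnegative, and variation of constants gives $G_t\ge p_t$. Take $B_j=\{z_j\}$ and $t$ later than all the intervals, and let $t_0\to-\infty$. ∎

The next lemma follows by a classical argument for new-better-than-used lifetimes [12].

**Lemma 2.** *For a preemptive network, $V(x+y)\le V(x)V(y)$ and $V(x)\le e^{-rx}$. Moreover, for every nonincreasing $h\ge0$,*

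$$
\int_0^\infty h(y)V(y)\,dy\ \ge\ \int_0^\infty h(y)e^{-\rho y}\,dy. \tag{2}
$$

*Proof.* Apply Lemma 1 to $(0,x]$ and $(x,x+y]$ and take complements to obtain the first claim. It gives $V(x)\le V(x/n)^n\to e^{-rx}$.

Let $H(x)=\int_x^\infty V(y)\,dy$. Integrating the first claim over $y$ gives $H(x)\le V(x)/\rho$, that is, $H'\le-\rho H$. Hence $H(x)\le e^{-\rho x}/\rho$. Since $H(0)=1/\rho$, this is (2) for $h=\mathbf 1_{[0,x]}$, where $0\le x\le\infty$. Integrating over the level sets of a general $h$ completes the proof. ∎

## 3 Effective Rate of Lines and Trees

A *$k$-line network* is a preemptive network in which each Poisson source reaches the output through its own series of at least one and at most $k$ servers. A *tree network* is one in which each server sends all its completed packets to a single destination, either another server or the output. External packets may enter a tree at any server.

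To a stream with void function $V$, we associate a symmetric random variable $X$ satisfying $\mathbb P(|X|>x)=V(x)$. A Poisson stream of rate $\lambda$ corresponds to the Laplace variable $Y_\lambda$ with density $\frac\lambda2e^{-\lambda|x|}$. The following identity is an instance of the empty-interval method for coalescing particles [13].

**Lemma 3.** *If a stationary stream of positive finite rate, with $V(x)\to0$, feeds an independent bufferless preemptive exponential server of rate $\mu$, then $X_{\rm out}\overset d=X_{\rm in}+Y_\mu$, with independent summands.*

*Proof.* Drive the server by a Poisson clock of rate $\mu$. A tick is a departure exactly when a packet has arrived since the previous tick. Hence there is a departure in $(0,x]$ exactly when an arrival occurs between the last tick before $0$ and the last tick before $x$.

Let $F(y)=2\mathbb P(X_{\rm in}\le y)-1$. This function is odd and equals $1-V_{\rm in}(y)$ for $y\ge0$. With $E,E'$ independent exponentials of rate $\mu$,

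$$
1-V_{\rm out}(x)=\mathbb E\big[F(x+E-E');\,E'<x\big].
$$

Given $E'\ge x$, the variable $x+E-E'$ is symmetric by memorylessness, so the restriction $E'<x$ can be removed. Since $E'-E\overset d=Y_\mu$, the right side equals $2\mathbb P(X_{\rm in}+Y_\mu\le x)-1$. ∎

We write

$$
W_k=\prod_{j=1}^k\frac{4j^2}{4j^2-1}.
$$

Thus $W_1=4/3$ and $W_2=64/45$, and $W_k\uparrow\pi/2$ by Wallis' formula.

**Theorem 1.**

*(a) Every preemptive network satisfies $r\le\rho\le2r$. If its output is a superposition of independent stationary streams with rates at most $r_{\max}$, then $\rho\le r+r_{\max}$.*

*(b) Every $k$-line network satisfies $\rho\le W_kr$. Equality holds for a single source followed by $k$ servers when all $k+1$ rates are equal.*

*(c) Every tree network satisfies $\rho\le\frac\pi2r$, and the constant cannot be reduced.*

*Proof.* (a) The first claim follows by integrating $(1-rx)_+\le V(x)\le e^{-rx}$. For independent streams of rates $r_n$, Bernoulli's inequality gives

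$$
V(x)\ge\prod_n(1-r_nx)\ge(1-r_{\max}x)^{r/r_{\max}},\qquad 0\le x\le 1/r_{\max}.
$$

The last function has integral $1/(r+r_{\max})$.

(b) We represent Laplace variables as Gaussian mixtures, a familiar device for inequalities on weighted sums [14]. Let $Z$ be standard normal and $E_0,\dots,E_k$ unit exponentials, all independent. Then $Y_\mu\overset d=Z\sqrt{2E_0}/\mu$. By Lemma 3, the output of line $n$ corresponds to

$$
X_n=Z\Big(2\sum_{i=0}^kb_iE_i\Big)^{1/2},
$$

where the $b_i$ are the inverse squares of its source and service rates, padded with zeros if the line is shorter than $k$.

The sum $G=\sum_iE_i$ is independent of the proportions $E_i/G$. Therefore $X_n=U_nZ\sqrt{2G}$, with $U_n>0$ independent of $(Z,G)$. Let $\Psi(x)=\mathbb P(|Z|\sqrt{2G}>x)$. This is the void function of a line of $k$ servers with all rates equal to one, so it is convex and, by Lemma 2, submultiplicative. The moments of the gamma variable $G$ give

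$$
\gamma_k:=-\Psi'(0+)=\frac{\Gamma(k+\frac12)}{\sqrt\pi\,k!},\qquad
\int_0^\infty\Psi(x)\,dx=\frac{2\Gamma(k+\frac32)}{\sqrt\pi\,k!}=(2k+1)\gamma_k.
$$

Line $n$ has void function $V_n(x)=\mathbb E\Psi(x/U_n)$. By monotone convergence, its rate is $r_n=\gamma_k\mathbb E[1/U_n]$. Jensen's inequality and submultiplicativity now yield

$$
V(x)=\prod_nV_n(x)\ge\prod_n\Psi(r_nx/\gamma_k)\ge\Psi(rx/\gamma_k).
$$

Integration gives $r/\rho\ge(2k+1)\gamma_k^2$. The right side equals $1/W_k$, because $\gamma_0=1$ and $\gamma_j/\gamma_{j-1}=(2j-1)/(2j)$. For a single line with $k+1$ equal rates, $U_n$ is constant and equality holds throughout.

(c) Let $\mathcal G$ be the set of finite functions on $(0,\infty)$ of the form $\int e^{-cx^2}m(dc)$, where $m$ is a positive measure on $(0,\infty)$. It is closed under sums and products. We have $-V'\in\mathcal G$ exactly when $X\overset d=Z\sqrt\Theta$ for some $\Theta>0$ independent of $Z$.

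Poisson streams have this property, and Lemma 3 shows that servers preserve it. For superposition, use Craig's formula [15],

$$
\mathbb P(|Z|>u)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{u^2}{2\sin^2\theta}\Big)\,d\theta,\qquad u\ge0.
$$

It shows that $-V'\in\mathcal G$ implies $V\in\mathcal G$. If two independent streams have the property, then

$$
-(V_1V_2)'=(-V_1')V_2+V_1(-V_2')\in\mathcal G.
$$

By induction, the output of every tree has the property. The Cauchy–Schwarz inequality therefore gives

$$
\frac r\rho=\frac2\pi\,\mathbb E[\Theta^{-1/2}]\,\mathbb E[\Theta^{1/2}]\ge\frac2\pi.
$$

The equality cases in (b) are trees, and $W_k\uparrow\pi/2$, so the constant is best possible. ∎

## 4 System Model

A tagged source, source-1, and the output $\Phi$ of a preemptive network feed a shared bufferless server. Every arrival preempts the packet in service, and completed packets are delivered to the monitor. Service times are i.i.d., and the tagged stream, the interference and the service times are mutually independent. Let $\Delta_1(t)$ be the AoI of source-1. Let $\Delta_1^{[c]}(t)$ be its AoI when $\Phi$ is replaced by a Poisson process of rate $c$. We use three nested settings.

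- **General setting.** Tagged packets reach the shared server according to any locally finite simple point process, carrying arbitrary earlier generation times. The service density $f$ is nonincreasing on $(0,\infty)$.
- **Exponential setting.** Source-1 is Poisson with rate $\lambda_1$ and has one dedicated bufferless preemptive exponential server of rate $\mu_1$. The shared server is exponential with rate $\sigma$. The system is in steady state.
- **Two-hop system.** In addition, each source $n=2,\dots,N$ is Poisson with rate $\lambda_n$ and has one dedicated server of rate $\mu_n$. This is the system of [1].

For a source with one dedicated server, put

$$
\kappa_n=\lambda_n+\mu_n,\qquad r_n=\lambda_n\mu_n/\kappa_n\le\kappa_n/4.
$$

We abbreviate $\kappa=\kappa_1$ and $a=r_1$. In the two-hop system, $r=\sum_{n\ge2}r_n$.

The output of dedicated server $n$ is a renewal process of rate $r_n$, whose gaps are sums of independent exponentials with rates $\lambda_n$ and $\mu_n$. Its idle/busy phase has generator $-L_n$, and the transitions that emit a packet have rate matrix $D_n$, where

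$$
L_n=\begin{bmatrix}\lambda_n&-\lambda_n\\-\mu_n&\mu_n\end{bmatrix},\qquad
D_n=\begin{bmatrix}0&0\\\mu_n&0\end{bmatrix}.
$$

With $\mathbf 1=(1,1)^{\mathsf T}$ and $\varphi_n=(1,-\mu_n/\lambda_n)^{\mathsf T}$, we have

$$
L_n\mathbf 1=0,\qquad L_n\varphi_n=\kappa_n\varphi_n,\qquad D_n\mathbf 1=D_n\varphi_n=r_n(\mathbf 1-\varphi_n). \tag{3}
$$

The stationary mean of $\varphi_n$ is zero.

The MMPP of [1] uses $\operatorname{diag}\{0,\mu_n\}$ in place of $D_n$, so its server remains busy after emitting a packet. This difference has a definite direction. By Jensen's inequality, every stationary MMPP of rate $r$ has void function at least $e^{-rx}$. By Lemma 2, the actual void function is at most $e^{-rx}$.

## 5 Analytical Method

We first prove the stochastic bound. We then derive linear equations for the mean AoI and use them to establish sharpness and a lower bound.

### 5.1 Stochastic Bound

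**Theorem 2.** *In the general setting, for every $c\ge\rho$, every $t$ and every $x\ge0$,*

$$
\mathbb P\big(\Delta_1(t)>x\big)\le\mathbb P\big(\Delta_1^{[c]}(t)>x\big).
$$

*In particular, one may take $c=W_kr$ for $k$-line networks, $c=\pi r/2$ for tree networks, and $c=2r$ for all preemptive networks.*

*Proof.* Condition on the tagged stream. Let $t_i$ be its successive arrival times at the shared server, and let $S_i$ be the service times. The event $\{\Delta_1(t)>x\}$ says that no packet generated at or after $t-x$ is delivered by time $t$. Only finitely many such packets arrive by time $t$, and the products below run over them.

Put $\ell_i=\min(t_{i+1},t)-t_i$. Almost surely, packet $i$ is delivered by time $t$ exactly when $S_i<\ell_i$ and $\Phi(t_i,t_i+S_i]=0$. Given the service times, the intervals $(t_i,t_i+S_i]$ with $S_i<\ell_i$ are disjoint. Lemma 1 bounds the probability that all these packets fail by

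$$
\prod_i\big(1-V(S_i)\mathbf 1\{S_i<\ell_i\}\big).
$$

Average over the independent $S_i$ and apply (2) with $h=f\,\mathbf 1_{[0,\ell_i]}$. The conditional probability of $\{\Delta_1(t)>x\}$ is then at most

$$
\prod_i\Big(1-\int_0^{\ell_i}f(y)V(y)\,dy\Big)\le\prod_i\Big(1-\int_0^{\ell_i}f(y)e^{-cy}\,dy\Big).
$$

The right side is the exact conditional probability under Poisson interference of rate $c$. The stated choices of $c$ follow from Theorem 1. ∎

### 5.2 A Backward Absorbing Markov Chain

Consider the exponential setting, and drive the shared server by a Poisson clock of rate $\sigma$. Read time backward from $0$ while maintaining a flag, initially off. Each tick turns the flag on, and each interfering arrival turns it off. The first tagged arrival met with the flag on is the last tagged packet delivered by time $0$. Let $T$ be the backward time at which it is met.

The AoI is $T$ plus the time that this packet spent at its dedicated server. That server regenerates at departures. Whether a given packet is selected is determined by the tagged departure times from its own onward, together with the interference and the clock. It is therefore independent of the cycle that ends with this packet's departure. In a typical cycle, the departing packet has spent an exponential time of rate $\kappa$ at the server, since its service ended before the next generation. Hence

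$$
\mathbb E[\Delta_1]=\mathbb E[T]+1/\kappa.
$$

A stationary renewal process has the same law in reverse, so $(L_1,D_1)$ also describes the reversed tagged stream. Let the reversed interference have phase generator $-\Lambda$ and arrival matrix $D$. For the two-hop system, $\Lambda$ and $D$ are the Kronecker sums of the $L_n$ and of the $D_n$, respectively, over $n\ge2$.

Let $u_0$ and $u_1$ be the mean absorption times, as functions of the phases, with the flag off and on. With each matrix acting on its own phase, the first-step equations are

$$
(L_1+\Lambda)u_0+\sigma(u_0-u_1)=\mathbf 1,\qquad
(L_1+\Lambda+D_1+D)u_1-Du_0=\mathbf 1.
$$

Set $C=\sigma+\Lambda+D$, where scalars denote multiples of the identity. Subtraction gives $(L_1+C)(u_0-u_1)=D_1u_1$.

Write $u_0=y+\varphi_1y'$ and $u_0-u_1=d+\varphi_1d'$, where $y,y',d,d'$ depend only on the interference phase, and put $w=d+d'$. By (3),

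$$
\Lambda y+\sigma d=\mathbf 1,\qquad(\Lambda+\kappa)y'=-\sigma d',\qquad Cd=a(y+y'-w)=-(C+\kappa)d'.
$$

Eliminating $y'$ and $d'$, we obtain

$$
\Lambda y+\sigma d=\mathbf 1,\qquad(C+\kappa)w=\kappa d, \tag{4}
$$

$$
y=\frac1aCd+w+\sigma(\Lambda+\kappa)^{-1}(w-d). \tag{5}
$$

The mean $\mathbb E[T]$ is the stationary mean of $y$.

For Poisson interference of rate $c$, these are scalar equations with $\Lambda=0$ and $D=c$. Solving them gives

$$
A(c):=\mathbb E\big[\Delta_1^{[c]}\big]=\frac{\sigma+c}{a\sigma}+\frac{\kappa+\sigma}{\sigma(\kappa+\sigma+c)}. \tag{6}
$$

The second term decreases in $c$, so

$$
\frac{A(c)}{A(r)}\le\frac{\sigma+c}{\sigma+r},\qquad c\ge r. \tag{7}
$$

### 5.3 Sharpness

**Theorem 3.** *In the exponential setting, every preemptive network satisfies*

$$
\frac{\rho}{a\sigma}\le\mathbb E[\Delta_1]\le A(\rho). \tag{8}
$$

*For each network and each $c<\rho$, there are $\lambda_1,\mu_1,\sigma$ with $\mathbb E[\Delta_1]>A(c)$. Thus $\rho$ is the smallest rate for which the bound of Theorem 2 always holds. Moreover, for any fixed $\lambda_1,\mu_1,\sigma$,*

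$$
\sup_{k\text{-line networks}}\frac{\mathbb E[\Delta_1]}{A(r)}=W_k,\qquad
\sup_{\text{tree networks}}\frac{\mathbb E[\Delta_1]}{A(r)}=\frac\pi2. \tag{9}
$$

*Proof.* The upper bound in (8) follows from Theorem 2. For the lower bound, let $B$ be the set of times at which the latest arrival to the shared server is tagged. The time since the last tagged arrival has density at most $a$, so

$$
\mathbb P(t\in B)\le a\int_0^\infty V(x)\,dx=a/\rho.
$$

If the shared server's clock has no tick in $B\cap[-x,0]$, then $\Delta_1(0)>x$. The clock is independent of $B$, and Jensen's inequality gives

$$
\mathbb P(\Delta_1(0)>x)\ge\mathbb E\,e^{-\sigma|B\cap[-x,0]|}\ge e^{-a\sigma x/\rho}.
$$

Integration proves (8). Since (6) gives $a\sigma A(c)\le c+\sigma+a$, we have

$$
\frac{\mathbb E[\Delta_1]}{A(c)}\ge\frac{\rho}{c+\sigma+a}. \tag{10}
$$

The right side exceeds one whenever $a+\sigma<\rho-c$.

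The upper bounds in (9) follow from Theorem 2 and (7). For the reverse inequalities, take one interfering line with $k+1$ equal rates and let their common value tend to infinity. Then $\rho=W_kr$ and $r\to\infty$, so the right side of (10), with $c=r$, tends to $W_k$. Letting $k\to\infty$ gives the result for trees. ∎

### 5.4 Two-Sided Bounds for the Two-Hop System

**Theorem 4.** *In the two-hop system, for all $N\ge2$ and all positive rates,*

$$
\frac{35}{36}<\frac{\mathbb E[\Delta_1]}{A(r)}<\frac43,
$$

*and $4/3$ is best possible. With $\varepsilon=\max_{n\ge2}r_n/(r+\sigma)$, we also have*

$$
1-\frac{4\varepsilon}{15}\le\frac{\mathbb E[\Delta_1]}{A(r)}\le1+\varepsilon.
$$

*Proof.* Both upper bounds follow from Theorems 1 and 2 and (7). Sharpness is (9) with $k=1$. For the lower bounds, put

$$
s=\sigma+r,\qquad K=s+\kappa,\qquad\beta=\sum_{n\ge2}r_n^2.
$$

*Step 1: a quadratic inequality.* Expand functions of the interference phase in the basis $\prod_{n\in J}\varphi_n$, $J\subseteq\{2,\dots,N\}$, and use the inner product that makes this basis orthonormal. For a vector $z$, let $z_0$ be its coordinate at $J=\emptyset$, which is its stationary mean. Let $z_\perp$ collect the other coordinates.

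By (3), $\Lambda$ is diagonal in this basis, with entries $\sum_{n\in J}\kappa_n$. The matrix of $L_n+D_n$ in the basis $(\mathbf 1,\varphi_n)$ is

$$
\begin{bmatrix}r_n&r_n\\-r_n&\kappa_n-r_n\end{bmatrix}.
$$

Its symmetric part is at least $r_n$ times the identity, since $\kappa_n\ge4r_n$. Therefore

$$
\langle z,Cz\rangle\ge s\|z\|^2\qquad\text{for all }z. \tag{11}
$$

The first equation in (4) gives $d_0=1/\sigma$ and $y_\perp=-\sigma\Lambda^{-1}d_\perp$. Taking the inner product of (5) with $d$ and using $\mathbb E[\Delta_1]=y_0+1/\kappa$, we get

$$
\frac{\mathbb E[\Delta_1]}\sigma=\frac{\langle d,Cd\rangle}a+\langle d,w\rangle+\sigma\langle d,(\Lambda+\kappa)^{-1}w\rangle
+\sigma\big\langle d_\perp,[\Lambda^{-1}-(\Lambda+\kappa)^{-1}]d_\perp\big\rangle.
$$

The last term is nonnegative. By (4) and (11), the first two terms are at least $s\|d\|^2/a$ and $K\|w\|^2/\kappa$. The third is at least $w_0/\kappa-(\sigma/\kappa)\|d_\perp\|\|w_\perp\|$. Since $a\le\kappa/4$,

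$$
\frac\sigma\kappa\|d_\perp\|\|w_\perp\|
\le\frac{4\sigma}\kappa\|d_\perp\|^2+\frac{\sigma}{16\kappa}\|w_\perp\|^2
\le\frac sa\|d_\perp\|^2+\frac K{16\kappa}\|w_\perp\|^2.
$$

Consequently,

$$
\mathbb E[\Delta_1]\ge\frac s{a\sigma}+\frac\sigma\kappa\Big(Kw_0^2+w_0+\frac{15}{16}K\|w_\perp\|^2\Big). \tag{12}
$$

*Step 2: minimization.* Define $\xi$ by $w_0=\kappa(1-\xi)/(\sigma K)$. The coordinate at $\emptyset$ of $(C+\kappa)w=\kappa d$ reads

$$
Kw_0+\sum_{n\ge2}r_nw_{\{n\}}=\kappa/\sigma.
$$

The sum equals $\kappa\xi/\sigma$, so $\|w_\perp\|^2\ge\kappa^2\xi^2/(\sigma^2\beta)$ by Cauchy–Schwarz. Put $\zeta=\kappa+\sigma/2$. Substituting into (12) and comparing with (6) gives

$$
\sigma K\big(\mathbb E[\Delta_1]-A(r)\big)\ge-2\zeta\xi+\kappa\Big(1+\frac{15K^2}{16\beta}\Big)\xi^2
\ge-\frac{\zeta^2\beta}{\kappa\,(\beta+\frac{15}{16}K^2)}.
$$

We also have $\sigma KA(r)=sK/a+\kappa+\sigma\ge(4sK+\kappa^2)/\kappa=(2s+\kappa)^2/\kappa$. Hence

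$$
\frac{\mathbb E[\Delta_1]}{A(r)}\ge1-\omega,\qquad
\omega=\frac{\zeta^2\beta}{(2s+\kappa)^2\,(\beta+\frac{15}{16}K^2)}. \tag{13}
$$

*Step 3: the constants.* Since $\zeta\le K$ and $\beta\le r\max_{n\ge2}r_n$, we have $\omega\le4\beta/(15s^2)\le4\varepsilon/15$.

For the uniform bound, use $\beta\le r^2$, $2s+\kappa\ge2r+\zeta$ and $K\ge r+\zeta$. Cauchy–Schwarz gives

$$
\Big(r^2+\tfrac{15}{16}(r+\zeta)^2\Big)^{1/2}\ge\tfrac14r+\tfrac{15}{16}(r+\zeta).
$$

Therefore

$$
\sqrt\omega\le\frac{16r\zeta}{(2r+\zeta)(19r+15\zeta)}
=\frac{16}{38r/\zeta+49+15\zeta/r}\le\frac{16}{49+2\sqrt{570}}<\frac16.
$$

Thus $\omega<1/36$. ∎

If the interfering rates $r_n$ are within a fixed factor of one another, Theorem 4 gives a relative error of $O(1/N)$, uniformly in $\lambda_1$, $\mu_1$ and $\sigma$.

## 6 Numerical Examples

We fix $\lambda_1=\mu_1=1$ and $\sigma=5$, as in [1]. For $N=2$, the vectors $d_\perp$ and $w_\perp$ are scalars. With $b=\sigma+\kappa_2-r$, equations (4) and (5) reduce to

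$$
Kw_0+rw_\perp=\frac\kappa\sigma,\qquad(b+\kappa)w_\perp-rw_0=\kappa d_\perp,
$$

$$
-\frac{\sigma d_\perp}{\kappa_2}=\frac{bd_\perp-r/\sigma}a+w_\perp+\frac{\sigma(w_\perp-d_\perp)}{\kappa_2+\kappa},
$$

and the mean AoI is

$$
\mathbb E[\Delta_1]=A(r)+\frac{rd_\perp}a-\frac{(\kappa+\sigma)rw_\perp}{\kappa K}.
$$

The following table compares the models. The MMPP column uses (4) and (5) with $D=\operatorname{diag}\{0,\mu_2\}$, which is valid because a two-state MMPP is reversible.

| $(\lambda_2,\mu_2)$ | MMPP model | Poisson $A(r)$ | Exact | Bound $A(\rho)$ |
|---|---|---|---|---|
| $(1,2)$ | 2.417 | 2.449 | 2.469 | 2.521 |
| $(10,10)$ | 3.796 | 4.117 | 4.597 | 4.769 |
| $(100,100)$ | 18.110 | 22.025 | 28.468 | 28.686 |

In all three cases, the Poisson approximation is closer to the exact value than the MMPP model. In the last case, $A(\rho)$ is within 1% of it.

The same equations show that $35/36$ cannot be replaced by $1$. Let $\lambda_2=\mu_2=2r\to0$. After the third equation is multiplied by $\kappa_2=4r$, the system has a nonsingular limit. Expanding gives $d_\perp=O(r^2)$ and $w_\perp=r\kappa/(\sigma K^2)+O(r^2)$, so

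$$
\mathbb E[\Delta_1]-A(r)=-\frac{r^2}{\sigma(\sigma+\kappa)^2}+O(r^3).
$$

Finally, we take $\lambda_n=1$ and $\mu_n=n$, the more heterogeneous example of [1]. The next table gives the lower bound (13) and the upper bound $A(c)$ with $c=\min\{4r/3,\ r+\max_{n\ge2}r_n\}$, rounded outward. Both require $O(N)$ operations.

| $N$ | Lower bound | Poisson $A(r)$ | Upper bound |
|---|---|---|---|
| 3 | 2.729 | 2.733 | 2.914 |
| 7 | 4.026 | 4.032 | 4.374 |
| 11 | 5.445 | 5.450 | 5.812 |

## 7 Conclusion

We studied a shared preemptive server with a nonincreasing service density, fed by a tagged source and an independent network of preemptive exponential servers with Poisson inputs. Poisson interference at the effective rate $\rho$ bounds the whole AoI distribution, and no smaller rate does so for all tagged sources and shared servers. The sharp bounds on $\rho/r$ are the partial Wallis products for lines and $\pi/2$ for trees. For the two-hop exponential system, the true mean AoI lies between $35/36$ and $4/3$ times the plain Poisson value.

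Two constants remain undetermined. The best rate factor under arbitrary Markovian routing lies in $[\pi/2,2]$, and the best lower constant in Theorem 4 lies in $[35/36,1)$.

## References

[1] N. Akar, M. Bastopcu, S. Ulukus, and T. Başar. Modeling interfering sources in shared queues for timely computations in edge computing systems. arXiv:2408.01327, 2024.

[2] R. D. Yates and S. K. Kaul. The age of information: Real-time status updating by multiple sources. *IEEE Trans. Inf. Theory*, 65(3):1807–1827, 2019.

[3] R. D. Yates. Age of information in a network of preemptive servers. arXiv:1803.07993, 2018.

[4] N. Akar and E. O. Gamgam. Distribution of age of information in status update systems with heterogeneous information sources: An absorbing Markov chain-based approach. *IEEE Commun. Lett.*, 27(8):2024–2028, 2023.

[5] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Başar. Fully decentralized task offloading in multi-access edge computing systems. arXiv:2404.02898, 2024.

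[6] Y. Inoue and M. Mandjes. Characterizing the age of information with multiple coexisting data streams. arXiv:2404.15623, 2024.

[7] S. L. Albin. On Poisson approximations for superposition arrival processes in queues. *Management Science*, 28(2):126–137, 1982.

[8] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vol. I. Springer, 2nd edition, 2003.

[9] R. Arratia. Limiting point processes for rescalings of coalescing and annihilating random walks on $\mathbb Z^d$. *Ann. Probab.*, 9(6):909–936, 1981.

[10] J. van den Berg and H. Kesten. Asymptotic density in a coalescing random walk model. *Ann. Probab.*, 28(1):303–352, 2000.

[11] T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.

[12] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[13] D. ben-Avraham, M. A. Burschka, and C. R. Doering. Statics and dynamics of a diffusion-limited reaction: Anomalous kinetics, nonequilibrium self-ordering, and a dynamic transition. *J. Stat. Phys.*, 60:695–728, 1990.

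[14] A. Eskenazis, P. Nayar, and T. Tkocz. Gaussian mixtures: Entropy and geometric inequalities. *Ann. Probab.*, 46(5):2908–2945, 2018.

[15] J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *IEEE MILCOM*, 1991.
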